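# THE SINGULAR VALUES OF HANKEL OPERATORS WITH COMPACTLY SUPPORTED KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a compactly supported function $A$ on $\mathbb R^+$ is approximated by $n$ exponentials using AAK theory, the error is governed by the singular value $\sigma_n$ of the Hankel operator with kernel $A(x+y)$. We ask which sequences $(\sigma_n)$ can occur. Unless $A=0$, one always has $\sum n^{-2}\log(1/\sigma_n)<\infty$. Our main result is an exact converse. Suppose that $s_n$ decreases strictly to $0$, satisfies this condition, and obeys $s_{2n}\ge s_n^M$ for some $M$ and all large $n$. Then $(s_n)$ is, term by term, the sequence of singular values of a Hankel operator whose kernel is supported in $[0,1]$. The kernel is a complex distribution, and it is an integrable function if $\sum s_n<\infty$.

**1. Introduction.** For $A\in L^1(\mathbb R^+)$, let $\Gamma_A$ be the operator on $L^2(\mathbb R^+)$ given by
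$$\Gamma_AF(x)=\int_0^\infty A(x+y)F(y)\,dy,$$
and let $\sigma_0\ge\sigma_1\ge\dots$ be its singular values. More generally, $A$ may be any distribution on $(0,\infty)$ for which $\Gamma_A$ is bounded. We say that $A$ is supported in $[0,R]$ if it vanishes on $(R,\infty)$. The problem studied here is to determine the sequences $(\sigma_n)$ that arise from such $A$. By dilation, we may take $R=1$.

The problem comes from Carlsson's algorithms [3] for approximation by sums of exponentials. They assume compact support, which makes the sampled Hankel matrices finite while keeping the theorem of Adamjan, Arov and Krein applicable. Their efficiency depends on fast decay of the $\sigma_n$. Beylkin and Monzón [2] observed such decay numerically in a related setting, and [3] leaves that observation aside. Compact support turns out to limit the decay.

THEOREM 1.1. *Let $(s_n)$ be positive and non-increasing. There is a non-zero bounded $\Gamma_A$, with $A$ supported in $[0,1]$ and $\sigma_n\le s_n$ for all $n$, if and only if*
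$$\sum_{n\ge1}\frac{\log(1/s_n)}{n^2}<\infty. \tag{1.1}$$

The main result says that, for sequences with a little regularity, there is no other restriction, even if every singular value is prescribed exactly.

THEOREM 1.2. *Let $s_0>s_1>\dots$ tend to $0$, and assume that for some $M>1$*
$$s_{2n}\ge s_n^M\quad\text{for all large } n. \tag{1.2}$$
*Then there is an $A$ supported in $[0,1]$ with $\sigma_n(\Gamma_A)=s_n$ for all $n\ge0$ if and only if (1.1) holds. If also $\sum s_n<\infty$, then $A\in L^1$.*

Thus $(n+1)^{-a}$ for $a>0$, $e^{-\sqrt n}$ and $e^{-n/\log^2(n+9)}$ all occur, whereas $e^{-n/\log(n+9)}$ does not. Condition (1.2) allows consecutive terms to be arbitrarily close, and it allows infinitely many drops from $s_n$ to $s_{n+1}=s_n^2$. The reflection $x\mapsto1-x$ turns $\Gamma_A$ into the operator $F\mapsto\int_0^xk(x-y)F(y)\,dy$ on $L^2(0,1)$, with $k(x)=A(1-x)$. Both theorems are therefore also statements about Volterra convolution operators.

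We obtain $A$ as a limit of sums of exponentials whose nodes are the zeroes of Blaschke products tending to $e^{iz}$. Prescribing $n$ nodes and $n$ singular values is a problem of topological degree $n!$, so it always has solutions. The difficulty is that these may tend weakly to zero, and they must do so when (1.1) fails. Most of the work goes into isolating solutions that survive the limit.

Section 2 recalls earlier work, and Section 3 proves Theorem 1.1. Section 4 gives coordinates for Hankel operators of finite rank, and Section 5 contains the central estimate. The construction is carried out in Section 6 and completed in Section 7.

**2. Review of earlier results.** Without a condition on the support, every non-increasing non-negative sequence is the sequence of singular values of a Hankel operator. This is due to Treil [14]; see also [12, Ch. 12]. Megretskii, Peller and Treil [11] solved the self-adjoint problem. Gérard and Grellier [6] parametrized compact Hankel operators by two interlacing spectra, and described the null space in terms of these data. In our problem the null space is constrained in advance. In the direct direction, power asymptotics are known for delay systems and for kernels with local singularities [8, 13]. We know of no earlier inverse theorem with prescribed support.

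We borrow three ideas. Condition (1.1) is the classical condition of non-quasianalyticity [9]. The expansion in Lemma 4.2 is the scalar case of Glover's decomposition into all-pass functions [7]. Topological degree was applied to finite inverse eigenvalue problems for Toeplitz matrices by Friedland [5] and Landau [10].

We work in $H^2=H^2(\mathbb C^+)$ and write $z=x+iy$. The Fourier transform identifies the bounded operators $\Gamma_A$ with the operators $H_\phi f=P_-(\phi f)$, $\phi\in L^\infty(\mathbb R)$; see [12, Ch. 1]. The kernel is supported in $[0,T]$ exactly when $H_\phi$ vanishes on $e^{iTz}H^2$, that is, when $e^{iTz}\phi\in H^\infty$.

For $a\in\mathbb C^+$ set $b_a(z)=(z-a)/(z-\bar a)$, and let $\mathcal B_n$ be the set of products of $n$ such factors. Through the monic polynomial with the same zeroes, $\mathcal B_n$ is an open subset of $\mathbb C^n$. If $f$ has finitely many zeroes in $\mathbb C^+$, then $\mathcal Z(f)$ denotes the product with these zeroes. We put $V_f=\log(1/|f|)$ and note that
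$$V_{b_a}(z)\le\frac{2y\operatorname{Im}a}{|z-a|^2},\qquad \int_{\mathbb R}V_{b_a}(x+iy)\,dx=2\pi\min(y,\operatorname{Im}a). \tag{2.1}$$
Hyperbolic distance refers to the metric $|dz|/y$. A Hankel operator of rank $n$ has null space $BH^2$ with $B\in\mathcal B_n$, and we call the zeroes of $B$ its nodes.

THEOREM 2.1. (AAK; [1], [12, Ch. 4]) *We have $\sigma_n(H_\phi)=\min\|\phi-h/B\|_\infty$, taken over $h\in H^\infty$ and Blaschke products $B$ of degree at most $n$. If $H_\phi$ is compact and $\sigma_n>0$ is simple, there is a singular vector $v$ with $H_\phi v=\sigma_n\bar v$, and it has exactly $n$ zeroes in $\mathbb C^+$. The operator $H_\phi-\sigma_nH_{\bar v/v}$ has null space $\mathcal Z(v)H^2$, and it is the only Hankel operator of rank at most $n$ within distance $\sigma_n$ of $H_\phi$.*

**3. The logarithmic sum.**

*Proof of Theorem 1.1.* Let $H_\phi\ne0$ have a compactly supported kernel, with $\|\phi\|_\infty\le1$. Let $T>0$ be minimal such that $g=e^{iTz}\phi\in H^\infty$. By minimality, the canonical factorization of $g$ has no factor $e^{iaz}$. Hence $V_g$ is the Poisson integral of a positive measure $\mu$, plus $\sum V_{b_\zeta}$ over the zeroes of $g$. The measure $\nu=\mu+\sum(\operatorname{Im}\zeta)\delta_\zeta$ satisfies $\int(1+|\zeta|^2)^{-1}d\nu<\infty$.

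Put $M_n=\min(n,\log(1/\sigma_n))$, $y=M_n/T$ and $R=2\pi n/T$. We may suppose $M_n>0$. Theorem 2.1 gives $B$ and $h$ with $\|gB-e^{iTz}h\|_\infty\le\sigma_n$ and $\|h\|_\infty\le2$. Thus $V_g+V_B\ge M_n-\log3$ at height $y$. By (2.1), the mean of $V_B(x+iy)$ over $|x|\le R$ is at most $M_n/2$. Estimating the mean of $V_g$ in the same way, we get
$$\frac{M_n}2-\log3\le\frac{\pi\,\nu\{|\zeta|\le4R\}}R+\frac{8M_n}T\int_{|\zeta|>4R}\frac{d\nu}{|\zeta|^2}.$$
For large $n$ the last term is at most $M_n/4$. Hence $M_n=O(1+\nu\{|\zeta|\le4R\}/n)=o(n)$, so eventually $M_n=\log(1/\sigma_n)$. Since $\sum n^{-3}\nu\{|\zeta|\le8\pi n/T\}<\infty$, (1.1) follows.

Conversely, assume (1.1). By the classical construction [9, Ch. IV], there is a smooth $A\neq0$ supported in $[0,1]$ whose Fourier coefficients on $[0,2]$ satisfy $|c_k|\le s_{2|k|}/(8+8k^2)$. The operator $\Gamma_A$ acts on $L^2(0,1)$, where each term of the Fourier series gives an operator of rank one. Removing the $n$ terms with smallest $|k|$ yields $\sigma_n\le2\sum_{|k|\ge n/2}|c_k|\le s_n$. □

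*Remark.* If $A$ is supported in $[0,1]$ and $A_{ap}$ is any sum of $n$ exponentials, the last argument gives $\sigma_n\le\|A-A_{ap}\|_{L^1(0,2)}$. So for $A\ne0$, the $L^1$ and $L^2$ errors of any approximation algorithm on $\mathbb R^+$ obey (1.1) as well.

**4. Hankel operators of finite rank.** We begin with a form of Nevanlinna–Pick interpolation.

LEMMA 4.1. *Let $f\in H^\infty$, $\|f\|_\infty\le r<1$. Then $B\mapsto\mathcal Z(B-f)$ is a homeomorphism of $\mathcal B_n$, and both it and its inverse are jointly continuous in their argument and $f$. Uniformly in $f$, $B$ stays in a compact set if and only if $\mathcal Z(B-f)$ does.*

*Proof.* By Rouché's theorem $B-f$ has $n$ zeroes, and they lie where $|B|\le r$. If $B$ leaves every compact set, a subsequence tends locally uniformly to a Blaschke product of lower degree, so some zero of $B-f$ escapes too. This proves the last statement.

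If $B$ and $B'$ have the same image, the numerator of $B-B'$ has degree less than $2n$ and vanishes at $n$ points and their conjugates. Hence $B=B'$. The map is thus injective, continuous and proper, and so it is onto by invariance of domain. Joint continuity of the inverse follows from compactness and uniqueness. □

Given $a_k\in\mathbb C^+$ and $|\rho_k|<1$, we can therefore define $B_k\in\mathcal B_k$ by $B_0=1$, $B_1=b_{a_0}$ and
$$\mathcal Z(B_{k+1}-\rho_kB_{k-1})=b_{a_k}B_k. \tag{4.1}$$
Then, with certain $h_k\in H^\infty$, the $B_k$ solve the recursion
$$Y_{k+1}=h_kY_k+\rho_kY_{k-1}. \tag{4.2}$$
Let $\mathcal R_n$ be the set of Hankel operators of rank $n$ whose non-zero singular values are distinct.

LEMMA 4.2. *Let $|\lambda_0|>\dots>|\lambda_{n-1}|>0$ and $a_0,\dots,a_{n-1}\in\mathbb C^+$. Use $\rho_k=-\lambda_k/\lambda_{k-1}$ in (4.1), and set*
$$\phi_n=\sum_{k<n}\frac{\lambda_k}{B_kB_{k+1}}.$$
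*Then $H_{\phi_n}$ has null space $B_nH^2$ and non-zero singular values $|\lambda_k|$. The map $(\lambda,a)\mapsto H_{\phi_n}$ is a homeomorphism onto $\mathcal R_n$.*

*Proof.* The functions $N_k=B_k\phi_k$ satisfy
$$N_kB_{k-1}-N_{k-1}B_k=\lambda_{k-1}. \tag{4.3}$$
The solution of (4.2) with initial values $0,\lambda_0$ satisfies the same identity, so it equals $N_k$. Thus $N_k\in H^\infty$ has no zero in common with $B_k$, which identifies the null space.

Put $D=B_kB_{k+1}$. On the space $H^2\ominus DH^2$, of dimension $2k+1$, let $T=-\lambda_k^{-1}DH_{\phi_k}$. Then $I-T=\lambda_k^{-1}DH_{\phi_{k+1}}$. These operators have ranks $k$ and $k+1$, so $T$ is idempotent. Write $T=\begin{pmatrix}I&W\\0&0\end{pmatrix}$ in an orthogonal decomposition. The squared non-zero singular values of $T$ and $I-T$ are the eigenvalues of $I+WW^*$ and $I+W^*W$, respectively. Hence passing from $\phi_k$ to $\phi_{k+1}$ keeps the old singular values and adds $|\lambda_k|$.

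Conversely, let $H\in\mathcal R_n$ have nodes $\zeta_k$, and apply Theorem 2.1 to $\sigma_{n-1}$. The vector $v$ is a polynomial of degree at most $n-1$ divided by $\prod(z-\bar\zeta_k)$. So $\bar v/v$ is a constant multiple of $1/(B_{n-1}B_n)$, where $B_{n-1}=\mathcal Z(v)$. By the preceding paragraph the approximant belongs to $\mathcal R_{n-1}$. It is unique, and it depends continuously on $H$ because $\sigma_{n-1}$ is simple. Induction gives the expansion, and (4.3) shows that $B_{n-1}$ divides $\lambda_{n-2}B_n+\lambda_{n-1}B_{n-2}$. The quotient has one zero, which is $a_{n-1}$. □

If $|\lambda_0|\le1$, then $|N_k|\le k$, and (4.3) gives
$$n\,(|B_{n-1}|+|B_n|)\ge|\lambda_{n-1}|\quad\text{in }\mathbb C^+. \tag{4.4}$$
Next we take $m$ steps of (4.1) at once. Some of the $\rho_k$ may now be zero.

LEMMA 4.3. *Continue (4.1) from $B_{n-1},B_n$ with $a=(a_n,\dots,a_{n+m-1})$, and assume $m|\rho_n|\le1/2$. Then*
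$$B_{n+m}=PB_n+\rho_nQB_{n-1},$$
*where $P,Q\in H^\infty$ are rational and depend continuously on the data, $|Q|\le m$, and $C=\mathcal Z(P)\in\mathcal B_m$ satisfies*
$$2|Q|+2m|C|\ge|\rho_{n+1}\cdots\rho_{n+m-1}|\quad\text{in }\mathbb C^+. \tag{4.5}$$
*The map $a\mapsto C$ is proper, locally uniformly in the other data. It equals $\prod b_{a_k}$ when $\rho_n=\dots=\rho_{n+m-1}=0$. In the setting of Lemma 4.2,*
$$\phi_{n+m}-\phi_n=\frac{\lambda_nQ}{B_nB_{n+m}}. \tag{4.6}$$

*Proof.* Let $P_k,Q_k$ solve (4.2) for $k>n$, with $(P_n,P_{n+1})=(1,h_n)$ and $(Q_n,Q_{n+1})=(0,1)$. Then $B_k=P_kB_n+\rho_nQ_kB_{n-1}$. With $\pi_k=\prod_{i=n+1}^k(-\rho_i)$ we have
$$Q_{k+1}P_k-Q_kP_{k+1}=\pi_k,\qquad Q_k=B_nB_k\sum_{i=n}^{k-1}\frac{\pi_i}{B_iB_{i+1}}.$$
Hence $|Q_k|\le m$ and $|P_k|\le3/2$ for $k\le n+m$. Take $P=P_{n+m}$ and $Q=Q_{n+m}$. By Rouché's theorem $P$ has $m$ zeroes, and $|P|\le\frac32|C|$. This gives (4.5) and (4.6).

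If $C$ stays in a compact set, then so does $B_{n+m}$, by Lemma 4.1. Applying that lemma to (4.1) with decreasing $k$, so do all the $a_k$. The case where the $\rho_k$ vanish is immediate. □

**5. Cutting a Blaschke product in two.** From now on $(s_n)$ is as in Theorem 1.2 and satisfies (1.1). After scaling, $s_0\le1$. We fix a small absolute constant $\delta>0$. The constants $c$ and $C_0$, and those in $O(\cdot)$, are absolute and independent of $\delta$. The index $j$ is always at least $j_0$, which is chosen large depending on $\delta$ and $(s_n)$.

**5.1. Blocks.** We first select groups of terms whose logarithms are nearly equal.

LEMMA 5.1. *For large $j$ there are numbers $\ell_j\to\infty$, and sets $I_{j+1}$ of $m_{j+1}$ terms of the sequence lying in $[e^{-(1+\delta)\ell_j},e^{-\ell_j}]$, such that, with $X_j=\pi m_j$,*
$$2\ell_{j-1}\le\delta\ell_j,\quad \sup_j\frac{\ell_j}{\ell_{j-1}}<\infty,\quad m_j\le\delta m_{j+1},\quad m_{j+1}\le\ell_j^2,\quad \sum_j\frac{\ell_j}{X_j}<\infty.$$

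*Proof.* Let $\mathcal N(t)$ count the $k$ with $\log(1/s_k)\le t$. By (1.1) and partial summation, $\int^\infty dt/\mathcal N(t)<\infty$. By (1.2), $\mathcal N(Mt)\ge\frac32\mathcal N(t)$ for large $t$. The interval $[t,Mt]$ is covered by a fixed number $r$ of intervals $[\ell,(1+\delta)\ell]$ with $t\le\ell\le Mt$. One of them contains at least $\mathcal N(t)/2r$ of the logarithms.

Let $K$ be a sufficiently high power of $M$, and let $\ell_j$ be this $\ell$ for $t=K^j$. Take $m_{j+1}=\lfloor\min(\mathcal N(K^j)/2r,K^{2j})\rfloor$. The first four properties are then clear, and the last follows from $\sum K^j/\mathcal N(K^j)<\infty$. □

Set $\eta_j=C_0\sum_{i\ge j}\ell_i/X_i$, with $C_0\geq1$ to be fixed below. We may assume $\eta_j\le\delta$. Let $\mathcal T_j$ consist of the $B\in\bigcup_n\mathcal B_n$ with the following properties.

- (T1) $|V_B-y|\le\eta_jy$ for $|x|\le30X_{j-1}$, $0<y\le5\ell_{j-1}$.
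- (T2) $V_B\ge4\ell_{j-1}$ for $|x|\le30X_{j-1}$, $5\ell_{j-1}\le y\le30X_{j-1}$, and on the segment $[5i\ell_{j-1},iX_j]$.
- (T3) The zeroes satisfy $|\zeta|\le2X_j$, $\operatorname{Im}\zeta\ge1$ and $\sum\operatorname{Im}\zeta\le2\ell_jX_j$.

Each set $\mathcal T_j\cap\mathcal B_n$ is compact. Condition (T1) says that $B$ resembles $e^{iz}$.

**5.2. The main estimate.** Fix $j$ and write $\ell=\ell_j$, $X=X_j$, $X'=X_{j+1}$. Call a finite Blaschke product $\Theta$ *admissible* if it satisfies (T1) and (T2) for the index $j+1$, with $\eta_{j+1}+\ell/X$ in place of $\eta_{j+1}$.

A pair $(B,C)$ of finite Blaschke products is *separated* if there is a half circle $\gamma$ in $\mathbb C^+$, with real endpoints $x_\pm$, such that the zeroes of $B$ are inside $\gamma$, those of $C$ are outside, and
$$|x_\pm\mp X|<X/2,\qquad V_B+V_C<1.2\,\ell\ \text{ on }\gamma.$$
It is *well separated* if this holds with the bounds $\le X/4$ and $\le1.1\,\ell$. For fixed degrees, the first condition is open and the second is closed.

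Let $\Omega$ be the set of points within hyperbolic distance $2$ of $\gamma\cap\{y\ge\ell\}$. Since $\gamma$ is a geodesic, $\Omega$ is hyperbolically convex. It contains $iX$ and lies in $\{|z|\le12X,\ y\ge\ell/8\}$. Finally, let $p(B)$ be the largest real part of a zero of $B$.

LEMMA 5.2. *Let $\Theta$ be admissible, and let $E\in H^\infty$ be rational with $\|E\|_\infty\le e^{-(1-5\delta)\ell}$. Suppose that $\mathcal Z(\Theta-E)=BC$, where $(B,C)$ is separated by $\gamma$.*

*(a) We have $V_B\ge c\ell$ on $\Omega$, and at all points inside $\gamma$ with $y\ge\ell/20$. We have $V_C\ge c\ell$ on $\Omega$, on $[iX,iX']$, and at all points outside $\gamma$ with $y\ge\ell/20$ and $|z|\le25X$.*

*(b) Suppose also that $|E|\ge e^{-(1+5\delta)\ell}$ on $\Omega$, that $m_j\le\deg B\le(1+2\delta)m_j$, and that $p(B)=X$. Then $(B,C)$ is well separated and $B\in\mathcal T_j$. Exactly one zero of $B$ has real part $X$. It is simple and lies in $\Omega\cap\{y\le1.1\,\ell\}$.*

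*Proof.* (a) Write $F=\Theta-E=BCF_0$. Here $F_0$ is outer, with $|F_0|=|1-E/\Theta|$ on $\mathbb R$, so $|V_B+V_C-V_F|\le2\|E\|_\infty$. By admissibility, $V_B+V_C\ge0.9\,\ell$ on the set
$$\mathcal G=\{|x|\le30X,\ 2\ell\le y\le30X\}\cup[2i\ell,iX'].$$
Let $\omega$ be the harmonic measure of $\gamma$ in each of the two components of $\mathbb C^+\setminus\gamma$. The maximum principle gives
$$V_C\le1.2\,\ell\omega\ \text{ inside }\gamma,\qquad V_B\le1.2\,\ell\omega\ \text{ outside }\gamma. \tag{5.1}$$
At hyperbolic distance $d$ from $\gamma$ we have $\omega=\frac2\pi\arccos(\tanh d)$, which is less than $1/3$ for $d\ge2$. At such points of $\mathcal G$, therefore, $V_B\ge\ell/2$ inside $\gamma$ and $V_C\ge\ell/2$ outside. This covers $[25iX,iX']$.

Every other point in the statement is within bounded hyperbolic distance of a hyperbolic disc of radius $1$ on which the relevant bound $\ell/2$ holds. Let $a$ be the centre of that disc. Since $V_B$ and $V_C$ are non-negative and superharmonic, comparison with $V_{b_a}$ outside the disc proves (a).

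(b) We have $|\Theta|>2|E|$ for $|x|\le30X$, $y\le0.9\,\ell$, and $|E|>2|\Theta|$ on $\Omega\cap\{y\ge1.1\,\ell\}$. So $F$ has no zeroes in these sets. The rectangles
$$W_\pm=\{|x-x_\pm|\le\ell/2,\ \ell/2\le y\le2\ell\}$$
lie in $\Omega$ together with their Euclidean $\ell/10$-neighbourhoods. Gradient estimates for the harmonic functions $V_E-\ell$ and $V_\Theta-y$ show that
$$\Theta/E=e^{i\Phi},\qquad \Phi'=1+O(\delta)\quad\text{on }W_\pm. \tag{5.2}$$
The zeroes of $F$ in $W_\pm$ are the points where $\Phi\in2\pi\mathbb Z$. They are simple and form a row across the rectangle, with consecutive differences $2\pi(1+O(\delta))$. The curve $\gamma$ is nearly vertical there and cuts each row once.

A zero of $B$ with real part at least $x_+-\ell/2$ lies in $\Omega$, and hence in the right-hand row. This proves the last assertion of (b), and also that $|x_+-X|\le\ell$.

Move each endpoint of $\gamma$ by at most $1$, so that no zero is crossed and the new half circle has Euclidean distance at least $1/10$ from all zeroes. On it, (5.2) and the two inequalities above give $V_F\le(1+5\delta)\ell+O(1)$. Thus $V_B+V_C\le1.1\,\ell$ there.

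Now apply the argument principle to the new half disc. By (T1), the increment of $\arg F$ along the diameter is $(1+O(\delta))(x_+-x_-)$. Along the parts of the arc with $y\le1.1\,\ell$ it is $O(\ell)$. Along the rest it is $O(\ell\log(X/\ell))$, because $|E'/E|=O(\ell/y)$ there. Since $\ell/X$ is small and $2\pi\deg B=2X(1+O(\delta))$, we obtain $|x_-+X|\le X/4$. So the pair is well separated.

It remains to check that $B\in\mathcal T_j$. The function
$$V_B+V_C-V_\Theta=\log|F_0|-\log|1-E/\Theta|$$
is harmonic and $O(e^{-\ell/3})$ for $|x|<30X$, $0<y<\ell/2$, and it vanishes on $\mathbb R$. By reflection it is $O(e^{-\ell/3}y/\ell)$ for $|x|\le X/5$, $y\le\ell/20$. In this region (5.1) gives $V_C=O(\ell y/X)$. As $X\le\pi\ell^2$, we conclude that there
$$|V_B-y|\le(\eta_{j+1}+C_0\ell/X)\,y=\eta_jy$$
for a suitable absolute $C_0$. This proves (T1), and also (T2) for $y\le\ell/20$. For larger $y$, (T2) follows from (a), since $c\ell\ge4\ell_{j-1}$.

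The location of the zeroes in (T3) has already been established. As $y\to\infty$ we have $yV_B(iy)\to2\sum\operatorname{Im}\zeta$ and $y\omega(iy)\to2(x_+-x_-)/\pi$. So (5.1) gives the bound on the sum. □

When $E$ is essentially constant, we can count the factorizations.

LEMMA 5.3. *Let $\Theta$ be admissible and $m_j\le n\le(1+2\delta)m_j$. Fix $\varepsilon$ with $|\varepsilon|=e^{-\ell}$, and a rational $\kappa\in H^\infty$ with*
$$\|\kappa\|_\infty\le e^{\delta\ell},\qquad |\kappa(z)|\le e^{-20\delta\ell}\ \text{ for } z\in\mathbb C^+,\ |z|\le12X. \tag{5.3}$$
*Put $E=e^{-\ell+i\beta}(1-\kappa)+\varepsilon\kappa$. There is exactly one choice of $\beta$ modulo $2\pi$ and of a separated pair $(B,C)$ such that $\mathcal Z(\Theta-E)=BC$, $\deg B=n$ and $p(B)=X$. When this factorization is continued in $\beta$, we have $dp(B)/d\beta>0$.*

*Proof.* Now (5.2) holds for all $|x|\le3X$, $\ell/2\le y\le2\ell$, and $\partial\Phi/\partial\beta=-1+O(\delta)$. So the zeroes of $\Theta-E$ in $|z|\le3X$ form a single row. They move with velocity $1+O(\delta)$, and each reaches the position of the next when $\beta$ increases by $2\pi$. Exactly one $\beta$ puts a zero on the line $x=X$. Then $B$ must consist of this zero and its $n-1$ predecessors. A half circle passing midway between zeroes at both ends separates the pair. □

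The product $\Theta=b_{2iN}^N$ is admissible for large $N$. Lemmas 5.3 and 5.2 therefore show that $\mathcal T_j\cap\mathcal B_n\ne\emptyset$ for all $n$ in the above range.

**6. The construction.** We add the blocks $I_j$ one after another. A term that belongs to no block is added separately, by means of a very distant node. That node joins the others when the construction reaches its position.

**6.1. Systems.** We use the Brouwer degree of equations on an oriented manifold, with values in a product of lines and circles of the same dimension. The degree is defined when the solution set is compact, and it depends only on a neighbourhood of that set. It is invariant under deformations whose solutions, for all parameter values together, form a compact set. For non-vanishing functions, $f\sim g$ means that $f/g$ has a continuous logarithm.

Let $\Sigma$ be a set of $n$ terms of the sequence. Assume that it consists of $I_{j_0},\dots,I_j$ and at most $j$ further terms, and that all its elements are at least $e^{-2\ell_{j-1}}$. Then $m_j\le n\le(1+2\delta)m_j$.

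A *system of stage $j$* for $\Sigma$ consists of an oriented manifold $U$ of dimension $2n+d$, and continuous maps $u\mapsto H_u\in\mathcal R_n$ and $q:U\to\mathbb R^d$, with the following properties. The objects $B_k,N_k,\lambda_k,\phi_k$ are those of $H_u$.

- (S1) If $q(u)=0$, the non-zero singular values of $H_u$ are the elements of $\Sigma$.
- (S2) The set $S=\{u:q(u)=0,\ B_n\in\mathcal T_j\}$ is compact.
- (S3) For each $B\in\mathcal T_j\cap\mathcal B_n$, the equations $B_n=B$, $q=0$ have non-zero degree.

We call the operators $H_u$, $u\in S$, the *solutions* of the system. By (4.3) and (T2), on and near $S$ we have
$$\bigl|N_n(iX_j)B_{n-1}(iX_j)/\lambda_{n-1}-1\bigr|<1/2. \tag{6.1}$$

We also need systems *with a remote node* of index $J\ge j$. Put $w=20X_J+i\ell_J$, and let $D_j$ be the closed hyperbolic disc with centre $w$ and radius $1+1/j$. The definition is then changed in three ways. First, $\dim U=2n+d+1$. Second, $\mathcal T_j$ is replaced by $\{Bb_\zeta:B\in\mathcal T_j,\ \zeta\in D_j\}$. Third, (S3) includes the equation $\chi=\chi_0$, for every unimodular $\chi_0$, where
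$$\chi=\operatorname{sgn}\frac{\operatorname{Res}_\zeta\phi_n}{N_n(iX_j)},\qquad \operatorname{sgn}f=f/|f|.$$
This free phase will be used to fix the position of $\zeta$ at stage $J$.

If $i\le J$ and $B\in\mathcal T_i$, then (2.1) and (T3) give $V_B=O(\ell_i\ell_J/X_J)$ near $w$. By Lemma 5.1,
$$V_B\le\delta\ell_{i-1}\quad\text{within hyperbolic distance $5$ of } w. \tag{6.2}$$

**6.2. Adding one term.** The operator $H_{1/b_\zeta}$ has rank one and norm one. If $\zeta$ stays within bounded hyperbolic distance of $w$ and $J\to\infty$, its left and right singular vectors tend weakly to zero. Hence the singular values of $Y+\alpha H_{1/b_\zeta}$ tend to those of $Y$ together with $|\alpha|$. The convergence is uniform for bounded $\alpha$, and for $Y$ in a compact set of compact operators.

PROPOSITION 6.1. *Take a system of stage $j$ without remote node and with fewer than $j$ further terms. Let $s\notin\Sigma$ be a term with $s\ge e^{-\ell_{j-1}}$, and let $\epsilon>0$. For all large $J$ there is a system of stage $j$ for $\Sigma\cup\{s\}$ with a remote node of index $J$. Each of its solutions is within $\epsilon$ of some $H_u+\alpha H_{1/b_\zeta}$ with $u\in S$, $|\alpha|=s$ and $\zeta\in D_j$.*

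*Proof.* Regard $\Sigma$ as a point of $\mathbb R^n$. For $\tau$ near $\Sigma$, let $H_u^\tau$ be obtained from $H_u$ by changing the moduli of the $\lambda_k$ to $\tau_k$. Consider
$$H'=H_u^\tau+\alpha H_{1/b_\zeta}.$$
Here $(u,\tau,\alpha)$ ranges over a small relatively compact neighbourhood $\mathcal O$ of $S\times\{\Sigma\}\times\{|\alpha|=s\}$, and $\zeta$ has hyperbolic distance less than $3$ from $w$. For large $J$ we have $H'\in\mathcal R_{n+1}$, and its nodes are $\zeta$ and those of $H_u^\tau$. To $q=0$ we add the $n+1$ equations saying that the singular values of $H'$ are $\Sigma$ and $s$.

As $J\to\infty$, the new equations converge uniformly to $\tau=\Sigma$, $|\alpha|=s$. By (S2), the limiting equations have no solution over $\mathcal T_j$ on $\partial\mathcal O$. So for large $J$ the new system satisfies (S2), and its degree may be computed from the limiting equations.

The symbol that Lemma 4.2 assigns to $H'$ differs from $\phi_n^\tau+\alpha/b_\zeta$ by a constant of size $O(n)$. Its residue at $\zeta$ is $2i\alpha\operatorname{Im}\zeta$, and its numerator is $b_\zeta N_n^\tau+O(n|B_n^\tau|)$. At the point $iX_j$ we have $b_\zeta\to1$, while on $S$ we have $|B_n|\le e^{-4\ell_{j-1}}$ and $|N_n|\ge e^{-2\ell_{j-1}}/2$. Hence $\chi\sim\alpha/N_n(iX_j)$ if $\mathcal O$ is small and $J$ is large.

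We may thus replace $\chi$ by $\operatorname{sgn}(\alpha/N_n(iX_j))$. The equations then determine $\tau$, $\zeta$ and $\alpha$ explicitly, and what remains is the old system. The degree is unchanged up to sign. The last assertion holds when $\mathcal O$ is small. □

**6.3. Adding a block.**

PROPOSITION 6.2. *A system of stage $j$ for $\Sigma$ gives a system of stage $j+1$ for $\Sigma\cup I_{j+1}$, each of whose solutions is within $\ell_j^2e^{-\ell_j}$ of an old solution. If the old system has a remote node of index $J>j$, so does the new one. Otherwise the new system has no remote node.*

*Proof.* We use the notation of Section 5.2 and set $m=m_{j+1}$. There are three cases: (I) no remote node, (II) $J>j$, (III) $J=j$. Write $B_n=Bb$, where $b=1$ in case I and $b=b_\zeta$ otherwise.

After shrinking $U$, we may assume throughout $U$ that (6.1) holds, that $|\lambda_{n-1}|>e^{-\delta\ell}/2$, that the zeroes of $B$ lie in $|z|<3X$, and that $\zeta$ has hyperbolic distance less than $3$ from $w$. In case III we keep only the part of $U$ where this distance is less than $1$.

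Let $\lambda_n,\dots,\lambda_{n+m-1}$ be the elements of $I_{j+1}$ in decreasing order, all multiplied by $e^{i\beta}$. Together with $a\in(\mathbb C^+)^m$ they extend $\phi_n$ to $\phi_{n+m}$, and $\|\phi_{n+m}-\phi_n\|_\infty\le\ell^2e^{-\ell}$. Among the $\rho_k$, only $\rho_n$ depends on $\beta$. With $Q$ and $C$ from Lemma 4.3, put
$$G=\rho_nQB_{n-1},\qquad\text{so that}\quad\|G\|_\infty\le e^{-(1-2\delta)\ell}.$$
The new manifold is the open set of $(u,a,\beta)$ for which $(B,bC)$ is separated, and the new operator is $H_{\phi_{n+m}}$. The new map $q'$ consists of $q$ and $p(B)-X$, and in case III also of $\operatorname{Re}\zeta-20X$. The dimensions are as required, and (S1) follows from Lemma 4.2.

Let $\Theta$ be a target for the new system. It is admissible. In case II, where $\Theta=\Theta_0b_{\zeta'}$ with $\Theta_0\in\mathcal T_{j+1}$ and $\zeta'\in D_{j+1}$, this follows from (2.1). In that case we use the old equation $\chi=\chi_0$ until Step 5.

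*Step 1: a deformation.* By Lemma 4.1, the equations $\mathcal Z(B_{n+m}-rG)=\mathcal Z(\Theta-rG)$, $0\le r\le1$, all have the same solutions. So we may replace the equations $B_{n+m}=\Theta$, $q'=0$ by
$$BbC=\mathcal Z(\Theta-E),\qquad q'=0, \tag{6.3}$$
with $E=G$.

Now let $t$ decrease from $1$ to $0$. Compute $Q$ and $C$ with $t\rho_n$ in place of $\rho_n$, but keep the formula $G=\rho_nQB_{n-1}$. We always require $(B,bC)$ to be separated. Let $\varphi_t=b_{iX}^{-1}\circ(t\,b_{iX})$. This map moves points along geodesics towards $iX$, so $\varphi_t(\Omega)\subset\Omega$.

In cases I and II, take $E=G\circ\varphi_t$ and $\kappa=0$. In case III, take
$$E=G\circ\varphi_t+\bigl(G(\zeta)-G(\varphi_t(\zeta))\bigr)\kappa,\qquad\kappa=(1-b_\zeta)^{\lfloor\delta\ell\rfloor},$$
so that $E(\zeta)=G(\zeta)$. Since $|1-b_\zeta|\le\ell/X$ for $|z|\le12X$, (5.3) holds. In all cases $\|E\|_\infty\le e^{-(1-5\delta)\ell}$.

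*Step 2: compactness.* Consider a solution of (6.3), and apply Lemma 5.2(a) to $(B,bC)$. In case III, let $\Lambda$ be the path that goes horizontally from $iX$ and then vertically down to $\zeta$. In the other cases let $\Lambda=\{iX\}$.

We have $V_b\le1$ outside the hyperbolic disc of radius $1$ about $\zeta$. In case III we use the minimum principle for $V_C$ inside that disc. It follows that $V_C\ge c\ell-1$ on $\Omega\cup[iX,iX']\cup\Lambda$. By (4.5),
$$|Q|\ge e^{-\delta\ell}/4\quad\text{on }\Omega\cup[iX,iX']\cup\Lambda. \tag{6.4}$$
By (4.4), $|B_{n-1}|\ge e^{-\delta\ell}/2n$ on $\Omega$ and at $\zeta$. Hence $|G|\ge e^{-(1+4\delta)\ell}$ on $\Omega$, and in case III also at $\zeta$. Up to this point we have used only the upper bound for $E$.

It follows that $|E|\ge e^{-(1+5\delta)\ell}$ on $\Omega$. By Lemma 5.2(b), the pair $(B,bC)$ is well separated and $B\in\mathcal T_j$.

In case II, (6.2) and Rouché's theorem show that $\Theta-E$ has exactly one zero within hyperbolic distance $5$ of $w$. This zero is $\zeta$, and $|b_{\zeta'}(\zeta)|\le e^{-\ell/2}$. Thus $\zeta\in D_j$. In case III, the equality $\Theta(\zeta)=E(\zeta)$ gives $|\operatorname{Im}\zeta-\ell|\le\ell/10$, so $\zeta$ is within hyperbolic distance $1/2$ of $w$.

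In every case, therefore, $u\in S$. By Lemmas 4.1 and 4.3, $C$ and $a$ stay in compact sets. Since being well separated is a closed condition, the solutions form a compact set, even when $t$, $\Theta$ and $\chi_0$ vary. This proves (S2) and shows that the deformation preserves the degree.

*Step 3: a second deformation.* At $t=0$ we have $E=\varepsilon_1(1-\kappa)+\varepsilon_2\kappa$, where $\varepsilon_1=G(iX)$ and, in case III, $\varepsilon_2=G(\zeta)$. By (6.4) we may restrict to the open set where $Q\ne0$ on $\Lambda$.

In case III we then have $Q(\zeta)\sim Q(iX)$. Also $B(\zeta)\sim1$, because $B$ has a logarithm in $|z|>3X$ that vanishes at infinity. Using (4.3), (6.1) and $N_n(\zeta)=B(\zeta)\operatorname{Res}_\zeta\phi_n/(2i\operatorname{Im}\zeta)$, we get
$$\frac{\varepsilon_2}{\varepsilon_1}\sim\frac{B_{n-1}(\zeta)}{B_{n-1}(iX)}\sim\frac{N_n(iX)}{N_n(\zeta)}\sim\bar\chi.$$
By linear interpolation of logarithms we can therefore deform the two coefficients to
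$$\varepsilon_1=e^{-\ell}\operatorname{sgn}G(iX),\qquad\varepsilon_2=\varepsilon_1\bar\chi,$$
where the second is needed only in case III. Their moduli move monotonically towards $e^{-\ell}$, so all of Step 2, including (6.4), remains valid.

*Step 4: the degree.* The equations now depend on $(u,a,\beta)$ only through
$$\Pi(u,a,\beta)=(B,\zeta,\chi,q,C,\operatorname{sgn}\varepsilon_1),$$
where $\zeta$ and $\chi$ are omitted in case I. We claim that in these variables they have exactly one solution, with non-zero Jacobian.

In cases I and II, Lemma 5.3 determines $\varepsilon_1$, $B$ and $bC$. In case II, $\zeta$ is the simple zero found in Step 2, and $\chi=\chi_0$.

In case III the equations force $\Theta(\zeta)=\varepsilon_2$ and $\operatorname{Re}\zeta=20X$. Since $\Theta'/\Theta=i+O(\delta)$ there, this determines $\zeta$ and $\varepsilon_2$ uniquely and non-degenerately. Lemma 5.3 then determines $\varepsilon_1$, $B$ and $bC$, and hence $\chi$. Moreover $|\kappa'(\zeta)|\le\delta$, so $\zeta$ is a simple zero of $\Theta-E$.

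In each case $B$, $b$ and $C$ are pairwise coprime at the solution. Near it, the first equation of (6.3) thus splits smoothly into one equation for each factor. In case III, the equation for $b$ differs from $\Theta(\zeta)-\varepsilon_2=0$ by a non-vanishing factor. Together with $dp(B)/d\beta>0$ from Lemma 5.3, this proves the claim.

Up to sign, the required degree is therefore the degree of $\Pi$ at one point. At $t=0$, neither $Q$ nor $C$ depends on $\beta$, and $\operatorname{sgn}\varepsilon_1$ is $e^{i\beta}$ times a function of $(u,a)$. So $\beta$ can be eliminated. We are left with the old equations (S3) for $u$, together with the equation that prescribes $C$. By Step 2, the restriction made in Step 3 excludes none of their solutions.

Finally, deform $\rho_{n+1},\dots,\rho_{n+m-1}$ to $0$. This is permitted by Lemma 4.3. Then $C=\prod b_{a_k}$, a map of degree $m!$. The required degree is $\pm m!$ times an old one, and so it is not zero.

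*Step 5: the phase in case II.* Let $\chi'$ be the phase belonging to the new system. It suffices to show that $\chi'\sim\chi$ on the compact set where $B_{n+m}=\Theta$ and $q'=0$. The logarithm then extends to a neighbourhood, and the equation $\chi'=\chi_0$ can be deformed to $\chi=\chi_0$.

By (4.6) and (6.2), $|\phi_{n+m}-\phi_n|\le e^{-\ell/2}$ on the hyperbolic circle of radius $1$ about $\zeta$. By (4.3), $|\operatorname{Res}_\zeta\phi_n|\ge2e^{-\delta\ell}\operatorname{Im}\zeta$. Integrating over the circle, we find that $\operatorname{Res}_{\zeta'}\phi_{n+m}/\operatorname{Res}_\zeta\phi_n$ is close to $1$.

Next, (4.6) reads $N_{n+m}B_n=N_n\Theta+\lambda_nQ$. At $iX'$ the first term on the right is at most $ne^{-4\ell}$ in modulus, so the second dominates by (6.4). Also $B_n(iX')\sim1$, since $B_n$ has no zeroes on the ray from $iX'$ to $i\infty$. Using (6.4) and (6.1), we obtain
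$$N_{n+m}(iX')\sim\lambda_nQ(iX')\sim\lambda_nQ(iX)\sim G(iX)N_n(iX).$$
Let $\xi$ be the zero of $B$ with real part $X$. It varies continuously, and $G$ has no zeroes on the geodesic from $iX$ to $\xi$, which lies in $\Omega$. Hence $G(iX)\sim G(\xi)=\Theta(\xi)$. Finally $\Theta(\xi)\sim1$, because the fixed function $\Theta$ has a logarithm on the rectangle in (T1). So $N_{n+m}(iX')\sim N_n(iX)$, and $\chi'\sim\chi$. □

**7. Proof of Theorem 1.2.** Necessity is contained in Theorem 1.1. For sufficiency, we start at stage $j_0$ with $\Sigma=I_{j_0}$, $U=(\mathbb C^+)^n$ and $d=0$, taking the $\lambda_k$ to be the elements of $\Sigma$. By Lemma 4.1 the map $a\mapsto B_n$ is proper, also while the $\rho_k$ are deformed to $0$. So it has degree $n!$, and we have a system.

Suppose that we have reached a system of stage $j$ without remote node. If some unused term is at least $e^{-\ell_{j-1}}$, we add the largest such term by Proposition 6.1. We then apply Proposition 6.2 until there is again no remote node. If there is no such term, we apply Proposition 6.2 once. At most one term is added separately at each stage, and every $s_n$ is eventually used.

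Let $\mathcal K_1,\mathcal K_2,\dots$ be the sets of solutions of the successive systems. They are compact in the operator norm. They are non-empty by (S3) and the remark after Lemma 5.3. When Proposition 6.1 is applied to the $k$-th system, we take $\epsilon=2^{-k}$ and choose $J$ so large that
$$\|Y+\alpha H_{1/b_\zeta}\|\le\max(\|Y\|,s)+2^{-k}$$
for all $Y\in\bigcup_{i\le k}(\mathcal K_k-\mathcal K_i)$, $|\alpha|=s$ and $\zeta\in D_j$.

For $i\le k$, let $d_{i,k}$ be the largest distance from a point of $\mathcal K_k$ to $\mathcal K_i$. According to which proposition is applied,
$$d_{i,k+1}\le\max(d_{i,k},s)+2^{1-k}\qquad\text{or}\qquad d_{i,k+1}\le d_{i,k}+\ell_j^2e^{-\ell_j}.$$
The added terms $s$ tend to zero and the errors are summable, so $\sup_kd_{i,k}\to0$ as $i\to\infty$. Hence $\bigcup_k\mathcal K_k$ is totally bounded.

Choose one solution from each system without remote node. A subsequence converges in norm to a Hankel operator $H$. For fixed $n$, the $n$-th singular value of these solutions is eventually $s_n$, so $\sigma_n(H)=s_n$.

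Their null spaces are $BH^2$ with $B\in\mathcal T_j$ and $j\to\infty$. Since $\eta_j\to0$, (T1) shows that along a further subsequence $B$ converges locally uniformly to a unimodular multiple of $e^{iz}$. Then $Bf$ converges weakly for each $f\in H^2$, and so $H$ vanishes on $e^{iz}H^2$. Its kernel $A$ is therefore supported in $[0,1]$.

If $\sum s_n<\infty$, then $H$ is of trace class. By the theorem of Coifman and Rochberg [4], it is an absolutely convergent sum of Hankel operators of rank one. Each of these has an exponential kernel whose $L^1$ norm is twice its operator norm. Hence $A\in L^1$. □

*Remark 1.* In the construction, (1.1) and (1.2) were used only in Lemma 5.1. So a strictly decreasing null sequence occurs as soon as it has a subsequence satisfying these two conditions.

*Remark 2.* We do not know whether (1.2) and strict monotonicity can be dropped. The proof also gives no bound on the positions of the remote nodes, and hence no smoothness of $A$. It remains open whether every rapidly decreasing sequence allowed by Theorem 1.2 can be realized by a smooth, or by a real, kernel.
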